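\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mh}{\hat M}
\newcommand{\mb}{\bar M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{Monocular 3D Pose Recovery via Nonconvex Sparsity:\\ A Short Proof of the Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 3D pose can be estimated from 2D landmarks $Y$ by a sparse fit $Y\approx\sum_{i=1}^D M_iB_i$ over a dictionary of basis poses. Wangni, Lin, Liu, Daniilidis and Shi compute this fit in stages with a leaky capped $\ell_1$ regularizer. Their main theorem bounds the error $\cL_l$ of stage $l$ by
\[
\Pr\Big(\cL_{l+1}\le a^l\cL_0+\frac{b}{1-a}\Big)\ge 1-\epsilon,\qquad 0<a<1.
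\]
We give a short proof that projects the noise onto the span of the dictionary, so that one chi-squared variable controls all bases and all stages. The theorem is false as printed: it omits two hypotheses used in its proof, and its constant $b$ has a stray factor. We prove it with these three points repaired and with the rate, the probability and the other constants unchanged. Counterexamples show that none of the repairs can be left out.
\end{abstract}

\section{Introduction}

Lifting 2D landmarks to a 3D pose requires a prior on the possible poses. Active shape models \cite{cootes} supply a small linear basis. Sparse models supply a large dictionary, of which a few elements are active in each image. Zhou et al.\ \cite{zhou} made the sparse fit convex by giving each basis its own camera matrix and penalizing spectral norms. Wangni et al.\ \cite{source}, extending \cite{wanglin}, reweight this penalty over several stages and state a geometric bound on the error \cite[Theorem 7]{source}.

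The only proofs of this bound that we know are in \cite{source,wanglin}, and they share one plan. They control $2D$ correlations between noise and bases, combine them by a union bound, and convert between matrix norms to reach an oracle inequality. They then partition the dictionary by true and estimated magnitudes and count the parts, separately for the two penalty levels. Controlling the noise coordinate by coordinate is also the usual route in the general theory of multi-stage relaxation \cite{zhang,huang,gong,fan}.

In this work, we observe that the target bound already contains a term of order $\sqrt D$, which pays for the whole noise in the span of the dictionary. One Cauchy--Schwarz inequality and one Markov inequality then replace the correlations, the union bound and the norm conversions. One pointwise inequality replaces the counting. If at most four fifths of the bases are active, even the recursion over stages disappears.

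The literal statement of \cite[Theorem 7]{source} is false, and we prove a corrected one. We make explicit a normalization of the noise and a joint curvature inequality, both of which the original proof uses. We also remove from $b$ a factor $1/\tau$ that the original derivation does not produce. Section~\ref{sec:counter} justifies each change.

The tools are known. The basic inequality from first-order optimality appears for the weighted Lasso in Huang and Zhang \cite[Lemma 1]{huang}. Bounding new weights by the previous error is the mechanism of \cite{zhang,huang,fan}. Curvature on a cone is the restricted eigenvalue idea of \cite{bickel}, and projecting the noise is the classical treatment of least squares. Our contribution is to show that this combination yields the constants of \cite{source}, and to locate the necessary corrections.

\section{Monocular 3D Pose Recovery}

We recall the model of \cite{zhou,source}. The dictionary consists of poses $B_1,\dots,B_D\in\mathbb R^{3\times p}$ on $p$ landmarks, and each row of each $B_i$ has squared Euclidean norm $\phi>0$. The coefficient, rotation and projection of a basis are merged into a matrix in
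\[
\Omega=\{X\in\mathbb R^{2\times3}\mid XX^\top=c^2I_2\text{ for some }c\ge0\},
\]
for example $J=[I_2\ \ 0]$. We stack the bases vertically into $B\in\mathbb R^{3D\times p}$ and write $M=[M_1\ \cdots\ M_D]\in\mathbb R^{2\times3D}$, so that $MB=\sum_iM_iB_i$. For a ground truth $\mb$ with blocks in $\Omega$, the observation is
\[
Y=\bar Y+\delta,\qquad \bar Y=\mb B,
\]
where the entries of $\delta$ are independent $\mathcal N(0,\sigma^2)$ variables. The spectral, nuclear and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_\star$ and $\|\cdot\|_F$. For stacked matrices we put $\|M\|=(\sum_i\|M_i\|_2^2)^{1/2}$.

\section{Leaky Capped $\ell_1$ Norm Regularizer}

\begin{definition}[\cite{source,wanglin}]
For $0\le\beta\le\alpha$ and $\tau>0$, the leaky capped $\ell_1$ norm regularizer (LCNR) is
\[
H(c)=\alpha\sum_i\min(|c_i|,\tau)+\beta\sum_i\max(|c_i|,\tau).
\]
\end{definition}
Its slope is $\alpha$ below the threshold and $\beta$ above it. The cases $\beta=0$ and $\beta=\alpha$ give the capped $\ell_1$ penalty and, up to an additive constant, the $\ell_1$ penalty. We write $\gamma=\alpha+\beta$.

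\section{Multi-Stage Optimization}

The optimizer of \cite{source} linearizes $H$ and relaxes $|c_i|$ to $\|M_i\|_2$. It starts from any $\mh^0$ with weights $\lambda_i^0=\beta$, and for $l\ge0$ it computes
\begin{equation}\label{eq:stage}
\mh^{l+1}\in\arg\min_M\ \tfrac12\|Y-MB\|_F^2+\sum_i\lambda_i^l\|M_i\|_2 .
\end{equation}
The next weight $\lambda_i^{l+1}$ is $\alpha$ if $\|\mh_i^{l+1}\|_2\le\tau$ and $\beta$ otherwise. Any minimizer may be chosen. We use only its first-order condition: for every $M$,
\begin{equation}\label{eq:opt}
\big\langle Y-\mh^{l+1}B,\ (M-\mh^{l+1})B\big\rangle\le\sum_i\lambda_i^l\big(\|M_i\|_2-\|\mh_i^{l+1}\|_2\big).
\end{equation}
To obtain it, compare $\mh^{l+1}$ with $(1-s)\mh^{l+1}+sM$ in Eq.~\eqref{eq:stage}, use convexity of the norms, divide by $s$, and let $s\downarrow0$.

\section{Theoretical Analysis}

We first bound a single stage deterministically and then deduce the main theorem. Let $\cE=\{i\mid\mb_i\ne0\}$, and let $P$ be the orthogonal projector onto the row space of $B$. As in \cite{source}, the letter $e>0$ denotes a confidence parameter. We put
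\[
d=\max(D,2),\qquad \xi=\sigma\sqrt{(3+e)d}.
\]
The condition constant of \cite[Definition 6]{source}, in which we read the scale $c$ as free, is
\[
\bar\kappa=\min_i\ \inf_{0\ne X\in\Omega}\frac{\|\bar Y-XB_i\|_F}{\|X\|_\star}.
\]
It is assumed positive, there and here. Fix $\kappa\in(0,\bar\kappa]$; the choice in \cite{source} is $\kappa=\bar\kappa$. Taking $X=cJ$ with $c\to\infty$ gives
\begin{equation}\label{eq:kphi}
2\kappa^2\le\phi .
\end{equation}

\begin{assumption}\label{as:re}
The inequality
\begin{equation}\label{eq:re}
2\kappa^2\|W\|^2\le\|WB\|_F^2
\end{equation}
holds on the restricted set
$\mathcal R=\big\{W\ \big|\ \beta\sum_{i\notin\cE}\|W_i\|_2\le\alpha\sum_{i\in\cE}\|W_i\|_2+\xi\|WB\|_F\big\}$.
\end{assumption}

The proof in \cite{source} uses Eq.~\eqref{eq:re} for the errors $W=\mh^{l+1}-\mb$, in the display after its Eq.~(31). We also need it only for these matrices. Assumption~\ref{as:re} is a deterministic way to ensure it.

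\begin{theorem}\label{th:stage}
Under Assumption~\ref{as:re}, if $\|\delta P\|_F\le\xi$, then for every $l\ge0$,
\begin{equation}\label{eq:one}
\|\mh^{l+1}-\mb\|\le\frac{\xi}{\sqrt2\,\kappa}+\frac{\Lambda_l}{2\kappa^2},
\qquad\text{where }\ \Lambda_l=\Big(\sum_{i\in\cE}(\lambda_i^l)^2\Big)^{1/2}.
\end{equation}
\end{theorem}

\noindent\textbf{Proof.}
Let $W=\mh^{l+1}-\mb$. Then $Y-\mh^{l+1}B=\delta-WB$ and $\langle\delta,WB\rangle=\langle\delta P,WB\rangle\le\xi\|WB\|_F$. Hence Eq.~\eqref{eq:opt} with $M=\mb$ gives
\[
\|WB\|_F^2\le\xi\|WB\|_F+\sum_{i\in\cE}\lambda_i^l\|W_i\|_2-\sum_{i\notin\cE}\lambda_i^l\|W_i\|_2 .
\]
The right side is thus nonnegative, and $\beta\le\lambda_i^l\le\alpha$, so $W\in\mathcal R$. By Cauchy--Schwarz and Eq.~\eqref{eq:re}, the first sum is at most $\Lambda_l\|W\|\le\Lambda_l\|WB\|_F/(\sqrt2\kappa)$. Dropping the second sum, we conclude that
\[
\sqrt2\,\kappa\|W\|\le\|WB\|_F\le\xi+\frac{\Lambda_l}{\sqrt2\,\kappa},
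\]
which is Eq.~\eqref{eq:one}.\hfill$\square$

\begin{definition}
The estimation error is $\cL_l=\|\mh^l-\mb\|$, written $\cL_l(\mathcal D)$ in \cite{source}. With $\cF=\{i\mid\|\mb_i\|_2\le2\tau\}$, we define
\[
a=\frac{\gamma}{\kappa^2\tau},\qquad
b=\frac{\gamma\sqrt D+\alpha\sqrt{|\cF|}+\beta\sqrt{|\cE|}}{\kappa^2},\qquad
\epsilon=2D\exp\Big(-\frac{e-3\ln(1+e/3)}2\Big).
\]
\end{definition}

\begin{theorem}\label{th:main}
Let $\gamma\ge\frac12\sigma\sqrt{\phi(3+e)}$ and $\tau>\gamma/\kappa^2$. Under Assumption~\ref{as:re}, on an event of probability at least $1-\epsilon$, every $l\ge0$ satisfies
\begin{equation}\label{eq:main}
\cL_{l+1}\le a^l\cL_0+\frac b{1-a}.
\end{equation}
Without Assumption~\ref{as:re}, Eq.~\eqref{eq:main} holds on the same event whenever the errors of stages $1,\dots,l+1$ satisfy Eq.~\eqref{eq:re}.
\end{theorem}

\noindent\textbf{Proof.}
The event is $\mathcal A=\{\|\delta P\|_F\le\xi\}$. By Eq.~\eqref{eq:kphi} and the choice of $\gamma$,
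\begin{equation}\label{eq:noise}
\frac{\xi}{\sqrt2\,\kappa}\le\frac{\xi\sqrt\phi}{2\kappa^2}\le\frac{\gamma\sqrt d}{\kappa^2}.
\end{equation}
Suppose first that $D\ge2$, so that $d=D$. If $\lambda_i^l\ne\beta$ and $i\notin\cF$, then $\|\mh_i^l\|_2\le\tau$ and $\|\mb_i\|_2>2\tau$. Therefore every $i$ satisfies
\[
\lambda_i^l\le\beta+\alpha\,\mathbb I(i\in\cF)+\frac\alpha\tau\|\mh_i^l-\mb_i\|_2 ,
\]
where $\mathbb I$ is the indicator function. The triangle inequality in $\mathbb R^{\cE}$ gives $\Lambda_l\le\beta\sqrt{|\cE|}+\alpha\sqrt{|\cF|}+\alpha\cL_l/\tau$. On $\mathcal A$, Eqs.~\eqref{eq:one} and \eqref{eq:noise} now yield $\cL_{l+1}\le a\cL_l+b$. Since $a<1$, iteration proves Eq.~\eqref{eq:main}. Eq.~\eqref{eq:re} was applied only to the errors of stages $1,\dots,l+1$.

Next, $Z=\|\delta P\|_F^2/\sigma^2$ is chi-squared with $2r$ degrees of freedom, where $r=\operatorname{rank}B\le3D$. Thus $\mathbb E\exp(Z/(2d))=(1-1/d)^{-r}\le4^{3D/d}$, and Markov's inequality gives
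\begin{equation}\label{eq:tail}
\Pr(\mathcal A^c)\le4^{3D/d}\exp\big(-(3+e)/2\big)<15\exp(-e/2).
\end{equation}
For $e\ge6$ this is below $\epsilon=2D(1+e/3)^{3/2}\exp(-e/2)$, since $4\cdot3^{3/2}>15$. For $e<6$ there is nothing to prove, because $\epsilon$ decreases in $e$ and at $e=6$ is at least $12\sqrt3\exp(-3)>1$.

The case $D=1$ is degenerate: $\bar\kappa>0$ forces $\mb_1=0$, so $\Lambda_l=0$ and $|\cF|=1$. On $\mathcal A$, Eqs.~\eqref{eq:one} and \eqref{eq:noise} give $\cL_{l+1}\le\sqrt2\gamma/\kappa^2\le(\gamma+\alpha)/\kappa^2=b$. The first inequality in Eq.~\eqref{eq:tail} gives $\Pr(\mathcal A^c)<2\exp(-e/2)\le\epsilon$.\hfill$\square$

\subsection{Discussion}

\paragraph{Comparison with the printed theorem.}
Theorem 7 of \cite{source} asserts Eq.~\eqref{eq:main} with probability at least $1-\epsilon$ for $\kappa=\bar\kappa$, $\gamma\ge\frac12\phi\sqrt{3+e}$ and $\tau>\gamma/\kappa^2$, with $b/\tau$ in place of $b$. There are three differences.
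\begin{enumerate}
\item[(i)] The printed statement does not involve $\sigma$. Its proof treats the entries of $B_i\delta^\top/\phi$ as standard normal, which means $\sigma^2=\phi$. For this value our condition on $\gamma$ is the printed one, and for $\sigma^2\le\phi$ it follows from the printed one.
\item[(ii)] The last step in \cite{source} divides by $\kappa^2$, which produces $b$ and not $b/\tau$. For $\tau\le1$ our bound implies the printed bound.
\item[(iii)] Eq.~\eqref{eq:re} is derived in \cite{source} through $\sum_i\|W_iB_i\|_F^2\le\|\sum_iW_iB_i\|_F^2$. This fails when different bases cancel, so a joint hypothesis is required.
\end{enumerate}
Two other gaps need no repair in the statement. The chi-squared claim in \cite{source} requires each $B_i$ to have orthogonal rows, and the coefficient $4\gamma$ in its Theorem 5 becomes $\gamma$ when that theorem is applied. Our proof reaches the coefficient $\gamma$ without orthogonality.

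\paragraph{Sparse poses need no recursion.}
Let $D\ge2$ and $|\cE|\le4D/5$. Then $|\cF|\ge D-|\cE|\ge|\cE|/4$, so $\Lambda_l\le\alpha\sqrt{|\cE|}\le2\alpha\sqrt{|\cF|}$. On $\mathcal A$, Eqs.~\eqref{eq:one} and \eqref{eq:noise} give $\cL_l\le b$ at once, for all $l\ge1$ and all $\tau>0$. In this regime the first convex stage already meets the bound.

\paragraph{Over-complete dictionaries are covered.}
The set $\mathcal R$ is a closed cone. By compactness, Assumption~\ref{as:re} holds for some $\kappa\in(0,\bar\kappa]$ exactly when
\[
\alpha\sum_{i\in\cE}\|W_i\|_2<\beta\sum_{i\notin\cE}\|W_i\|_2\qquad\text{for all }W\ne0\text{ with }WB=0 .
\]
This is a weighted block form of the null space property \cite{cohen}, and it allows $3D>p$. For instance, take $B_i=u_i^\top\otimes I_3$, where the $u_i\in\mathbb R^{D-1}$ are the unit vertices of a regular simplex. Then $WB=0$ exactly when all $W_i$ coincide, and the condition reads $\alpha|\cE|<\beta(D-|\cE|)$.

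\section{Counterexamples}\label{sec:counter}

Each example meets the printed hypotheses, keeps two of the repairs (i)--(iii), and omits the third. We take $\mh^0=0$, $l=1$, $\phi=1$, $\alpha=2$, $\beta=1$ and $e=33$. Then $\gamma=\frac12\phi\sqrt{3+e}$, and $\epsilon<10^{-4}$ for $D\le3$. We start from
\[
D=2,\qquad B_1=[I_3\ \ 0],\qquad B_2=[0\ \ I_3],\qquad \mb_1=\mb_2=J .
\]
If $X\in\Omega$ has singular values $c,c$, then $\|X\|_\star=2c$ and
\[
\|\bar Y-XB_i\|_F^2=\|J-X\|_F^2+2\ge2(1-c)^2+2=c^2+(c-2)^2,
\]
with equality at $X=2J$. Hence $\bar\kappa=1/2$. We take $\kappa=\bar\kappa$, so $a=12/\tau$ and $b\le24\sqrt D$. Since $B=I_6$, Eq.~\eqref{eq:re} holds for all $W$.

Problem \eqref{eq:stage} separates into blocks. With $N=\delta B_1^\top$, the first block of the second-stage estimate is $X_1$ or $X_2$, where $X_\lambda$ is the unique minimizer of $\frac12\|J+N-X\|_F^2+\lambda\|X\|_2$. The residual is $\lambda$ times a subgradient of the spectral norm, so
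\begin{equation}\label{eq:prox}
\|J+N-X_\lambda\|_\star\le\lambda,\qquad\text{with equality if }X_\lambda\ne0 .
\end{equation}

\subsection{Without the noise normalization}
Fix $\tau=24$ and let $\sigma\to\infty$. Eq.~\eqref{eq:prox} gives $\cL_2\ge\|N\|_2-2$, while the right side of Eq.~\eqref{eq:main} does not depend on $\sigma$. The probability that the bound holds tends to $0$.

\subsection{With the printed constant $b/\tau$}
Fix $\sigma=1$ and let $\tau\to\infty$. The printed bound $a\cL_0+b/(\tau(1-a))$ tends to $0$. By Eq.~\eqref{eq:prox}, $X_\lambda=J$ forces $\|N\|_\star=\lambda$, an event of probability zero. So $\cL_2$ is at least $\min_{\lambda\in\{1,2\}}\|X_\lambda-J\|_2$, which is almost surely positive and does not depend on $\tau$. The probability that the printed bound holds tends to $0$.

\subsection{Without joint curvature}
Fix $\sigma=1$ and $\tau=24$. Add the basis $B_3=-B_1$ and take $\mb=[(1+m)J\ \ J\ \ mJ]$ with $m>0$. Each basis still has orthonormal rows, and $\bar Y$ and $\bar\kappa=1/2$ are unchanged. Comparison with $M=0$ in Eq.~\eqref{eq:stage} shows that every stage has $\|\mh^{l+1}\|\le\frac12\|Y\|_F^2$. Since $\cL_0=\|\mb\|\ge m$, we get $\cL_2\ge\cL_0-\frac12\|Y\|_F^2$. Eq.~\eqref{eq:main} reads $\cL_2\le\frac12\cL_0+2b$, and so it would imply
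\[
m\le\cL_0\le\|Y\|_F^2+96\sqrt3 .
\]
The law of $Y$ does not depend on $m$, so the probability of this event tends to $0$ as $m\to\infty$.

\section{Conclusion}

Once its statement is corrected, the LCNR recovery bound follows from the first-order condition of one stage, a pointwise bound on the weights, and Markov's inequality for the projected noise. The argument keeps the rate and the probability of \cite{source}, holds for all stages at once, and covers over-complete dictionaries with a null space property.

\end{document}
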